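# Widest Achievable Angles Between Compressed Sparse Vectors Over All Chebyshev Sensing Matrices: A Planar Network Approach to the Optimality of Fourier Measurements

Claude

*Autonomous unpublished manuscript*

*Abstract*-Any $2K$ continuous real measurement functions that identify all $K$-spike signals on an interval form a Chebyshev system. Low-pass Fourier measurements are the standard example. They are badly conditioned, since they send orthogonal sparse vectors to almost parallel vectors. This paper shows that no other choice of functions or of grid avoids the problem. Among all $m\times p$ matrices with positive maximal minors, the Fourier matrix is proved to be exactly optimal for several measures of stability, for every $m<p$. The proof uses coordinates from a planar network, in which these questions reduce to a convex problem, and cyclic symmetry then locates the minimum. For $m=2K$, this determines the widest achievable angle and the minimax recovery error up to factors that are polynomial in $K$ and independent of $p$. For every fixed $m>2K$, the widest angle is shown to be of order $p^{-(2K-1)}$, so the super-resolution exponent of Fourier systems cannot be improved by any Chebyshev system. The results also prove the Balan–Wang conjecture for Chebyshev matrices, with the sharp base $e^{-4G/\pi}=0.3115\ldots$, where $G$ is Catalan's constant. Applications to interference cancellation, spike recovery and measurement loss are given.

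*Index Terms:* Compressive sensing; super-resolution; Chebyshev system; total positivity; restricted isometry property (RIP); interference cancellation; planar network.

## I. INTRODUCTION

In compressive sensing (CS), a $K$-sparse vector $\mathbf x\in\mathbb R^p$ is to be recovered from

$$\mathbf y=\mathbf\Phi\mathbf x+\mathbf e,\tag{1.1}$$

where $\mathbf\Phi\in\mathbb R^{m\times p}$, $m<p$, and $\mathbf e$ is noise. Chang and Wu [1] bounded the angle between two compressed sparse vectors in terms of the restricted isometry constant (RIC) of $\mathbf\Phi$. They applied their bounds to interference cancellation, greedy recovery and robustness against measurement loss. The quantity behind these applications is the angle between the images of disjointly supported vectors, and we measure it by

$$\alpha_K(\mathbf\Phi)=\min\{\angle(\mathbf{\Phi u},\mathbf{\Phi v}):\ \mathbf u,\mathbf v\ne\mathbf 0\text{ are }K\text{-sparse with disjoint supports}\}.\tag{1.2}$$

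The analysis in [1] takes the matrix as given. It leaves open how wide this angle can be made by design when measurements are scarce.

At least $2K$ measurements are needed for identification. The classical systems that attain this minimum are built from trigonometric moments, power moments, real exponentials, or Gaussian and Cauchy kernels. In each of them, all $m\times m$ minors of $\mathbf\Phi$ have the same sign. This is unavoidable if the system is to work for every position of the spikes on an interval, because a continuous determinant that never vanishes cannot change sign. We call such matrices *Chebyshev matrices*. They also underlie the theory of super-resolution without a separation condition [2]. Several individual families are known to be ill conditioned [3–8], but those results do not say whether a better Chebyshev system exists.

This paper solves that design problem. The answer is expressed through the number

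$$\Gamma(m,p)=\max_{0\le i<m\le j<p}\ \prod_{\substack{0\le l<m\\ l\ne i}}\frac{\sin(\pi(j-l)/p)}{\sin(\pi|i-l|/p)}.\tag{1.3}$$

It is of order $p^{m-1}$ for fixed $m$, and it is exponential in $p$ when $m/p$ is fixed. The contributions are as follows.

1. We prove a sharp inequality for the minors of a Chebyshev matrix, with equality for the Fourier matrix (Theorem 2.4). It implies that the Fourier matrix exactly minimizes the worst interpolation coefficient over all supports, the minimum being $\Gamma(m,p)$. On contiguous supports, it also exactly minimizes the worst-case and mean-square noise amplification (Theorems 3.1 and 3.2).

2. For $m=2K$, every Chebyshev matrix satisfies
$$\sin\alpha_K(\mathbf\Phi)\le 2/\Gamma(2K,p),\tag{1.4}$$
and the Fourier matrix is within a factor $4K^{3/2}$ of this bound (Theorem 3.4). For fixed $m>2K$, the best angle is still of order $p^{-(2K-1)}$ (Theorem 4.3).

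3. We deduce the Balan–Wang conjecture [9] for Chebyshev matrices, with the optimal base (Corollary 5.1). The conjecture for arbitrary matrices is not settled here. We also obtain limits that hold for every design in three problems:

   *i) Interference cancellation:* the amount of signal that can survive the removal of known interferers.

   *ii) Spike recovery:* the minimax error over all measurement functions, grids and decoders.

   *iii) Measurement loss:* the noise amplification caused by erasures.

Section II introduces the planar network formulation and the main inequality. Sections III and IV treat the cases $m=2K$ and $m>2K$. Section V discusses earlier work, Section VI gives the applications, and Section VII concludes. The proofs are collected in the appendix.

## II. PROPOSED PLANAR NETWORK BASED FORMULATION

Section II-A describes the matrices under study and their cyclic symmetry. Section II-B gives coordinates in which the logarithms of their minors are convex. Section II-C combines the two. Throughout, $1\le m<p$, and the following notation is used.

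$\boldsymbol\phi_0,\dots,\boldsymbol\phi_{p-1}$: the columns of $\mathbf\Phi$.

$\mathbf\Phi_S$: the submatrix with columns in $S$, taken in increasing order.

$\Delta_S(\mathbf\Phi)$: the determinant of $\mathbf\Phi_S$, for $|S|=m$.

$S+t$: the translate of $S$ modulo $p$.

$I=\{0,\dots,m-1\}$. The sets $I+t$ are called *arcs*.

$\sigma_1\ge\sigma_2\ge\cdots$: singular values. The smallest one is $\sigma_{\min}$.

$\|\cdot\|$: the Euclidean or spectral norm. The Frobenius norm is $\|\cdot\|_{\rm F}$.

### A. Chebyshev Matrices and Cyclic Symmetry

***Definition 2.1:*** A matrix $\mathbf\Phi\in\mathbb R^{m\times p}$ is *positive* if $\Delta_S(\mathbf\Phi)>0$ for all $m$-sets $S$. It is a *Chebyshev matrix* if it can be made positive by permuting columns and changing the signs of rows and columns. A matrix is *totally positive* if its minors of all sizes are positive. □

The *Fourier matrix* $\mathbf F$ is a real $m\times p$ matrix with orthonormal rows whose complex span is that of the vectors

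$$\big(e^{2\pi\mathrm i\nu j/p}\big)_{j=0}^{p-1},\qquad \nu=-\tfrac{m-1}2,\ -\tfrac{m-3}2,\ \dots,\ \tfrac{m-1}2 .\tag{2.1}$$

The rescaled matrix $\tilde{\mathbf F}=\sqrt{p/m}\,\mathbf F$ has unit columns. After changing the sign of one row if necessary, Vandermonde's formula gives

$$\Delta_S(\mathbf F)=c\prod_{k,l\in S,\ k<l}\sin\frac{\pi(l-k)}p,\qquad c>0.\tag{2.2}$$

Thus $\mathbf F$ is positive.

Let $\mathbf\Sigma$ be the signed permutation matrix defined by

$$\mathbf{\Phi\Sigma}=[\boldsymbol\phi_1,\dots,\boldsymbol\phi_{p-1},(-1)^{m-1}\boldsymbol\phi_0].\tag{2.3}$$

Then $\Delta_S(\mathbf{\Phi\Sigma})=\Delta_{S+1}(\mathbf\Phi)$, so this shift preserves positivity. It also preserves the row space of $\mathbf F$.

### B. Coordinates From a Planar Network

Put $n=p-m$. To a positive matrix $\mathbf\Phi$ we attach the $m\times n$ matrix $\mathbf A$ defined by

$$\mathbf\Phi_I^{-1}\mathbf\Phi=[\mathbf I_m,\ \tilde{\mathbf A}],\qquad \tilde A_{m+1-a,\,b}=(-1)^{a-1}A_{ab},\tag{2.4}$$

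where $1\le a\le m$ and $1\le b\le n$. For a row set $R$ and a column set $C$ of equal size, Laplace expansion gives

$$\det\mathbf A_{R,C}=\frac{\Delta_S(\mathbf\Phi)}{\Delta_I(\mathbf\Phi)},\qquad S=\big(I\setminus\{m-a:a\in R\}\big)\cup\{m-1+b:b\in C\}.\tag{2.5}$$

So the row spaces of positive matrices correspond exactly to the totally positive matrices $\mathbf A$. This identification is standard [10].

Consider the grid with vertices $(a,b)$, $1\le a\le m$, $1\le b\le n$, and directed edges

$$(a,b)\to(a-1,b),\qquad (a,b)\to(a,b+1).$$

For $\mathbf z\in\mathbb R^{m\times n}$, give the vertex $(a,b)$ the weight $e^{z_{ab}}$. The weight of a path is the product of the weights of its vertices. Define

$$A_{ab}(\mathbf z)=\text{the total weight of all paths from }(a,1)\text{ to }(1,b).\tag{2.6}$$

The next lemma is a form of the classical parametrization of totally positive matrices [11], [12].

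***Lemma 2.2:*** The map $\mathbf z\mapsto\mathbf A(\mathbf z)$ sends $\mathbb R^{m\times n}$ onto the totally positive matrices. Under (2.5), the function $\log(\Delta_S/\Delta_I)$ is convex in $\mathbf z$ for every $S$, and it is linear when $S$ is an arc.

*[Proof]:* See Appendix. □

### C. The Extremal Inequality

For an $m$-set $S$ and a positive matrix $\mathbf\Phi$, let

$$h_S(\mathbf\Phi)=\frac1p\sum_{t=0}^{p-1}\log\frac{\Delta_{S+t}(\mathbf\Phi)}{\Delta_{I+t}(\mathbf\Phi)}.\tag{2.7}$$

Only arcs occur in the denominators, so $h_S$ is convex in $\mathbf z$. The shift acts nonlinearly on $\mathbf z$, and hence the minimum cannot be found by averaging over shifts. The symmetry does, however, force the gradient to vanish at $\mathbf F$.

***Lemma 2.3:*** For every $S$, the matrix $\mathbf F$ is a critical point of $h_S$.

*[Proof]:* See Appendix. □

***Theorem 2.4:*** For every positive matrix $\mathbf\Phi\in\mathbb R^{m\times p}$ and every $m$-set $S$,

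$$\left(\prod_{t=0}^{p-1}\frac{\Delta_{S+t}(\mathbf\Phi)}{\Delta_{I+t}(\mathbf\Phi)}\right)^{1/p}\ \ge\ \frac{\Delta_S(\mathbf F)}{\Delta_I(\mathbf F)}.\tag{2.8}$$

Equality holds for $\mathbf\Phi=\mathbf F$.

*[Proof]:* See Appendix. □

The left side of (2.8) is unchanged when the columns are rescaled by positive numbers or the rows are mixed. Its consequences therefore cannot be avoided by weighting the signal or preconditioning the measurements.

## III. DERIVATION OF THE OPTIMUM FOR $m=2K$

The first two theorems concern supports of size $m$ and hold for either parity of $m$. They are specialized to angles in Theorem 3.4.

### A. Contiguous Supports

Let $d=\min\{m,p-m\}$. Denote by $\vartheta_{t,1}(\mathbf\Phi)\ge\dots\ge\vartheta_{t,d}(\mathbf\Phi)$ the nonzero principal angles between the row space of $\mathbf\Phi$ and the coordinate subspace of the arc $I+t$. An angle near $\pi/2$ corresponds to a vector on that arc which is almost invisible to the measurements. For $\mathbf F$, these angles do not depend on $t$.

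***Theorem 3.1:*** Let $\mathbf\Phi$ be positive.

(1) For every nondecreasing convex function $\psi$,

$$\frac1p\sum_{t=0}^{p-1}\sum_{k=1}^d\psi\big(\log\tan\vartheta_{t,k}(\mathbf\Phi)\big)\ \ge\ \sum_{k=1}^d\psi\big(\log\tan\vartheta_{0,k}(\mathbf F)\big).\tag{3.1}$$

(2) If $\|\mathbf\Phi\|\le1$, then

$$\min_t\sigma_{\min}(\mathbf\Phi_{I+t})\le\sigma_{\min}(\mathbf F_I),\qquad \frac1p\sum_{t}\|\mathbf\Phi_{I+t}^{-1}\|_{\rm F}^2\ge\|\mathbf F_I^{-1}\|_{\rm F}^2.\tag{3.2}$$

Equality in the first inequality forces $\mathbf\Phi$ and $\mathbf F$ to have the same row space.

*[Proof]:* See Appendix. □

### B. Arbitrary Supports

***Theorem 3.2:*** Over all Chebyshev matrices of size $m\times p$,

$$\min_{\mathbf\Phi}\ \max_{|S|=m,\ j\notin S}\ \|\mathbf\Phi_S^{-1}\boldsymbol\phi_j\|_\infty=\Gamma(m,p),\tag{3.3}$$

and $\mathbf F$ attains the minimum. Consequently,

$$\min_{|S|=m}\sigma_{\min}(\mathbf\Phi_S)\le\frac{\max_j\|\boldsymbol\phi_j\|}{\Gamma(m,p)},\qquad \min_{|S|=m}\sigma_{\min}(\tilde{\mathbf F}_S)\ge\frac1{m\,\Gamma(m,p)}.\tag{3.4}$$

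*[Proof]:* See Appendix. □

The size of the optimum is described by the following lemma.

***Lemma 3.3:*** We have $\Gamma(m,p)=\Gamma(p-m,p)\ge1$. In addition:

(1) If $p\ge4m$, then $\Gamma(m,p)\ge\big(p/(2m)\big)^{m-1}$.

(2) If $m$ is fixed and $p\to\infty$, then

$$\Gamma(m,p)\sim\frac{(p/\pi)^{m-1}}{\lfloor\frac{m-1}2\rfloor!\,\lceil\frac{m-1}2\rceil!}.\tag{3.5}$$

(3) If $p\to\infty$ and $m/p\to\rho\in(0,1)$, then

$$\frac1p\log\Gamma(m,p)\to\frac2\pi\int_0^{\pi\rho/2}\log\cot\tau\,d\tau.\tag{3.6}$$

*[Proof]:* See Appendix. □

We can now determine the widest achievable angle. No normalization of $\mathbf\Phi$ is required.

***Theorem 3.4:*** Let $m=2K<p$. Every Chebyshev matrix $\mathbf\Phi$ satisfies the first of the following inequalities, and the Fourier matrix satisfies the second:

$$\sin\alpha_K(\mathbf\Phi)\le\frac2{\Gamma(2K,p)},\qquad \sin\alpha_K(\mathbf F)\ge\frac1{2K^{3/2}\,\Gamma(2K,p)}.\tag{3.7}$$

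*[Proof]:* See Appendix. □

## IV. DERIVATION OF THE DECAY EXPONENT FOR $m>2K$

For a support of size $s<m$, there are many $s\times s$ row submatrices. When one of them is ill conditioned, another might compensate. We rule this out by finding a long run of columns on which a single choice of rows is best for all supports.

Write $s$-sets as increasing sequences and order them componentwise. Let $\wedge$ and $\vee$ denote the componentwise minimum and maximum. The next inequality belongs to a known family of inequalities for products of minors [13]. A short proof is included.

***Lemma 4.1:*** If $\mathbf A$ is totally positive, then for all $s$-sets of rows $R,R'$ and of columns $C,C'$,

$$\det\mathbf A_{R,C}\,\det\mathbf A_{R',C'}\le\det\mathbf A_{R\wedge R',\,C\wedge C'}\,\det\mathbf A_{R\vee R',\,C\vee C'}.\tag{4.1}$$

*[Proof]:* See Appendix. □

***Lemma 4.2:*** Let $s\le m$ and $N>s$. Let $\mathbf A$ be totally positive, with $m$ rows and at least $smN$ columns. Then there are a set $W$ of $N$ consecutive columns and a set $R$ of $s$ rows such that

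$$\det\mathbf A_{R,C}=\max_{|R'|=s}\det\mathbf A_{R',C}\qquad\text{for every }s\text{-set }C\subset W.\tag{4.2}$$

*[Proof]:* See Appendix. □

Applying Theorem 3.2 to $\mathbf A_{R,W}$ gives the main result of this section.

***Theorem 4.3:*** Let $\mathbf\Phi$ be a Chebyshev matrix, let $s=2K\le m$, and put

$$N=\left\lfloor\frac{p-m}{sm^2}\right\rfloor.$$

If $\mathbf\Phi$ is totally positive, one may take $N=\lfloor p/(sm)\rfloor$ instead. Provided that $N>s$,

$$\sin\alpha_K(\mathbf\Phi)\le\frac{2sm}{\Gamma(s,N)}.\tag{4.3}$$

The $m\times p$ Fourier matrix satisfies

$$\sin\alpha_K(\mathbf F)\ge\frac1{K\sqrt{2m}\;\Gamma(s,p)}.\tag{4.4}$$

Hence, for fixed $m\ge2K$, the supremum of $\alpha_K$ over all $m\times p$ Chebyshev matrices is $\Theta(p^{-(2K-1)})$ as $p\to\infty$.

*[Proof]:* See Appendix. □

The matrix in Theorem 4.3 may be redesigned for each $p$. Its rows need not be samples of smooth or band-limited functions.

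## V. DISCUSSIONS

### A. Connection to Previous Works

*Restricted isometry.* Suppose that a Chebyshev matrix has RIC $\delta<1$ at order $m$. Applying the RIP to the vector $\mathbf\Phi_S^{-1}\boldsymbol\phi_j$ supplied by Theorem 3.2 gives

$$\frac{1+\delta}{1-\delta}\ge\Gamma(m,p)^2.\tag{5.1}$$

This shows how far such systems are from the small-RIC setting studied in [1].

*Super-resolution.* The stability of Fourier measurements on a grid was studied by Donoho [3], Demanet and Nguyen [4], and Li and Liao [5]. The latter two works establish the exponent $2K-1$. Exponential ill conditioning is known for Vandermonde and related matrices [6], [7] and for contiguous Fourier submatrices [8]. The constant $e^{4G/\pi}$ already occurs in [6], in connection with Hankel matrices. We claim no novelty for the estimates that concern $\mathbf F$ alone. The contribution is the matching converse over the whole Chebyshev class.

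*Positivity and symmetry.* The closest antecedents of Theorem 2.4 concern the positive Grassmannian. Karp [14] identified the Fourier row space as its unique cyclically symmetric point. Building on work of Marsh and Rietsch [15], he related this point to the critical points of the superpotential, which is a particular sum of ratios of minors with arcs in the denominators. The use of logarithmic convexity for positive Laurent polynomials is also known; see Galkin [16]. We apply these ideas to the cyclic geometric mean of an arbitrary minor, which gives control over all the singular values in Theorem 3.1.

### B. Special Case $p=2m-1$

Real phase retrieval in dimension $m$ requires at least $2m-1$ measurement vectors. At this threshold, any $m$ of the vectors must be independent, and stability is governed by

$$\omega(\mathbf\Phi)=\frac{\min_{|S|=m}\sigma_{\min}(\mathbf\Phi_S)}{\max_j\|\boldsymbol\phi_j\|}.\tag{5.2}$$

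Balan and Wang [9] conjectured that $\omega(\mathbf\Phi)\le C\beta^m$ for universal constants $C$ and $\beta<1$. Shmalo [17] showed that the base for Gaussian matrices is $1/4$.

Since $\int_0^{\pi/4}\log\cot\tau\,d\tau=G$, equations (3.4) and (3.6) give the following result.

***Corollary 5.1:*** As $m\to\infty$,

$$\Big(\sup_{\mathbf\Phi}\omega(\mathbf\Phi)\Big)^{1/m}\to e^{-4G/\pi}=0.3115\ldots,\tag{5.3}$$

where the supremum is over all Chebyshev matrices of size $m\times(2m-1)$. Thus the conjecture holds in this class for every $\beta>e^{-4G/\pi}$, and it fails for every $\beta<e^{-4G/\pi}$. □

For other sign patterns, the path sums in (2.6) contain cancellations and convexity is lost. Our argument does not cover that case.

## VI. APPLICATIONS

### A. Compressed-Domain Interference Cancellation

Interference with known support $T$ can be removed by the orthogonal projection $\mathbf P_T$ onto the complement of the column space of $\mathbf\Phi_T$ [1], [18]. The next theorem quantifies how much of the desired signal may be lost.

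***Theorem 6.1:*** Let $0\le r<m$, and let $\mathbf\Phi$ be a Chebyshev matrix with unit columns. There are an $r$-set $T$ and a nonzero $(m-r)$-sparse vector $\mathbf x$, supported outside $T$, such that

$$\|\mathbf P_T\mathbf{\Phi x}\|\le\|\mathbf x\|/\Gamma(m,p).\tag{6.1}$$

For $\mathbf\Phi=\tilde{\mathbf F}$, every such pair $(T,\mathbf x)$ satisfies $\|\mathbf P_T\mathbf{\Phi x}\|\ge\|\mathbf x\|/(m\Gamma(m,p))$.

*[Proof]:* See Appendix. □

### B. Minimax Recovery of Spike Trains

Let $\boldsymbol\varphi$ be a continuous map from an interval into the unit ball of $\mathbb R^{2K}$. A signal with amplitudes $x_j$ at positions $\tau_j$ is observed as

$$\mathbf y=\sum_jx_j\boldsymbol\varphi(\tau_j)+\mathbf e.$$

Call $\boldsymbol\varphi$ *identifying* if distinct signals with at most $K$ spikes, located anywhere in the interval, always have distinct noiseless observations.

Let the designer choose an identifying map, a grid of $p>2K$ distinct positions, and a decoder. Denote by $\mathcal E(K,p,\varepsilon)$ the infimum, over these choices, of the worst Euclidean error for $K$-sparse signals on the grid and noise with $\|\mathbf e\|\le\varepsilon$.

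***Theorem 6.2:*** The minimax error satisfies

$$\Gamma(2K,p)\,\varepsilon\le\mathcal E(K,p,\varepsilon)\le4K\,\Gamma(2K,p)\,\varepsilon.\tag{6.2}$$

The upper bound is achieved by Fourier measurements on a uniform grid.

*[Proof]:* See Appendix. □

### C. Robustness Against Measurement Loss

Suppose that $\mathbf w\in\mathbb R^m$ is encoded as the $p$ numbers $\mathbf\Phi^{\mathsf T}\mathbf w$, and that $D=p-m$ of them are lost. If $S$ is the surviving set, a lost value is reconstructed with the coefficients $\mathbf\Phi_S^{-1}\boldsymbol\phi_j$.

Theorem 3.2 and Lemma 3.3 show that, for every Chebyshev encoding, some loss pattern requires a coefficient of magnitude at least $\Gamma(D,p)$. The Fourier encoding never requires a larger one. In particular, for $p\ge4D$, an error in one surviving value can be amplified by at least $(p/(2D))^{D-1}$. This applies to every real polynomial evaluation code, whatever its nodes, basis and weights.

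## VII. CONCLUSIONS

We have shown that Fourier measurements are optimal among Chebyshev sensing systems. The optimality is exact for interpolation coefficients and for noise amplification on contiguous supports. For the angle between compressed sparse vectors, it holds up to a factor independent of the grid size. With $2K$ real measurements, the instability of super-resolution is therefore a consequence of identifiability on an interval alone. Whether exponential instability at the identifiability threshold persists for arbitrary sign patterns remains open.

## APPENDIX: SUPPORTING TECHNICAL PROOFS

The following lemma converts a small singular value into a small angle.

***Lemma A.1:*** Suppose that $\mathbf\Phi$ has unit columns, any $2K$ of which are independent. If $\mathbf x$ has exactly $2K$ nonzero entries and $\|\mathbf{\Phi x}\|\le\eta\|\mathbf x\|$, then $\sin\alpha_K(\mathbf\Phi)\le2\eta$.

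*[Proof]:* We may assume that $\eta\le1$. Choose signs $\epsilon_k$ on the support of $\mathbf x$ uniformly at random, subject to exactly $K$ of them being positive. Then $\mathbb E\,\epsilon_k\epsilon_l=-1/(2K-1)$ for $k\ne l$. Hence

$$\mathbb E\Big\|\sum_k\epsilon_kx_k\boldsymbol\phi_k\Big\|^2=\|\mathbf x\|^2+\frac{\|\mathbf x\|^2-\|\mathbf{\Phi x}\|^2}{2K-1}\ge\|\mathbf x\|^2.$$

So we can write $\mathbf x=\mathbf u-\mathbf v$, where $\mathbf u$ and $\mathbf v$ have disjoint supports of size $K$ and $\|\mathbf\Phi(\mathbf u+\mathbf v)\|\ge\|\mathbf x\|$. One of the two images, say $\mathbf{\Phi u}$, has norm at least $\|\mathbf x\|/2$. Therefore

$$\sin\angle(\mathbf{\Phi u},\mathbf{\Phi v})\le\frac{\|\mathbf{\Phi u}-\mathbf{\Phi v}\|}{\|\mathbf{\Phi u}\|}\le2\eta.$$

Replacing $\mathbf v$ by $-\mathbf v$ if necessary makes the angle at most $\pi/2$ without changing its sine. □

### A. Proof of Lemma 2.2

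By planarity, vertex-disjoint paths must join their sources and sinks in increasing order. The Lindström–Gessel–Viennot lemma (see [12]) therefore states that $\det\mathbf A(\mathbf z)_{R,C}$ is the total weight of the vertex-disjoint path families from $\{(a,1):a\in R\}$ to $\{(1,b):b\in C\}$.

At least one such family exists: let the $k$-th path run along the $k$-th row of $R$ and then up the $k$-th column of $C$. Each minor is thus a nonempty sum of exponentials of linear forms in $\mathbf z$. It is positive, and its logarithm is convex.

Let $r=\min\{i,j\}$, and let $\mu_{ij}$ be the minor with rows $i-r+1,\dots,i$ and columns $j-r+1,\dots,j$. A path family for this minor stays in the rectangle $a\le i$, $b\le j$. It has

$$\sum_{k=0}^{r-1}(i+j-2k-1)=ij$$

vertices, so it fills that rectangle. The order of the paths on each diagonal then determines the family. Hence

$$\log\mu_{ij}=\sum_{a\le i,\ b\le j}z_{ab}.\tag{A.1}$$

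Under (2.5), the arc $I+t$ corresponds to $\mu_{mt}$ for $1\le t\le n$, and the arc $I-u$ corresponds to $\mu_{un}$ for $1\le u\le m$. Together with $I$, these are all the arcs. This proves the linearity assertion.

Finally, take any totally positive matrix $\mathbf A$. The triangular system (A.1) can be solved for $\mathbf z$ so that $\mathbf A(\mathbf z)$ and $\mathbf A$ have the same minors $\mu_{ij}$. In the expansion of $\mu_{ij}$, the coefficient of $A_{ij}$ is $\mu_{i-1,j-1}>0$, interpreted as $1$ if an index is zero. All the other entries involved precede $(i,j)$ componentwise. By induction, $\mathbf A(\mathbf z)=\mathbf A$. □

### B. Proof of Lemma 2.3

Let $\mathbf X\in\mathbb R^{m\times p}$ be the gradient of $h_S$ at $\mathbf F$. Left multiplication by a matrix of positive determinant leaves $h_S$ unchanged. Differentiating this identity gives

$$\mathbf X\mathbf F^{\mathsf T}=\mathbf 0.\tag{A.2}$$

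We have $\mathbf{F\Sigma}=\mathbf{QF}$ for an orthogonal matrix $\mathbf Q$. Its determinant is $1$, because both $\mathbf F$ and $\mathbf{F\Sigma}$ are positive. The map $\mathbf\Phi\mapsto\mathbf Q^{\mathsf T}\mathbf{\Phi\Sigma}$ is a linear isometry that preserves $h_S$ and fixes $\mathbf F$. It therefore fixes the gradient:

$$\mathbf{X\Sigma}=\mathbf{QX}.\tag{A.3}$$

Let $\chi$ be the characteristic polynomial of $\mathbf Q$. By the Cayley–Hamilton theorem,

$$\mathbf X\chi(\mathbf\Sigma)=\mathbf F\chi(\mathbf\Sigma)=\mathbf 0.$$

The eigenvalues of $\mathbf\Sigma$ are the $p$ distinct roots of $\lambda^p=(-1)^{m-1}$. Since $\chi$ has degree $m$, the left kernel of $\chi(\mathbf\Sigma)$ has dimension at most $m$. It must therefore equal the row space of $\mathbf F$. The rows of $\mathbf X$ lie in this space and, by (A.2), are orthogonal to it. Thus $\mathbf X=\mathbf 0$. □

### C. Proof of Theorem 2.4

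The function $h_S$ depends only on the row space, and by Lemma 2.2 it is a smooth convex function of $\mathbf z\in\mathbb R^{m\times n}$. By Lemma 2.3 and the chain rule, its gradient vanishes at the coordinates of $\mathbf F$. This point is therefore a global minimum.

By (2.2), the minors of $\mathbf F$ are invariant under cyclic translation. Hence $h_S(\mathbf F)=\log(\Delta_S(\mathbf F)/\Delta_I(\mathbf F))$, and (2.8) follows. □

### D. Proof of Theorem 3.1

Let $\mathbf A_t$ and $\mathbf A_*$ be the matrices attached by (2.4) to $\mathbf{\Phi\Sigma}^t$ and $\mathbf F$. Up to orthogonal changes of the coordinates inside and outside $I+t$, the row space of $\mathbf\Phi$ is the graph of $\mathbf A_t^{\mathsf T}$. Thus $\tan\vartheta_{t,k}(\mathbf\Phi)=\sigma_k(\mathbf A_t)$.

Fix $r\le d$. Let $\mathbf C_t$ and $\mathbf C_*$ be the matrices of all $r\times r$ minors of $\mathbf A_t$ and $\mathbf A_*$. Their entries are positive. By (2.5) and Theorem 2.4,

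$$\prod_t(\mathbf C_t)_{ab}^{1/p}\ge(\mathbf C_*)_{ab}\qquad\text{for all }a,b.\tag{A.4}$$

By Perron's theorem, $\mathbf C_*$ has strictly positive unit singular vectors $\mathbf f,\mathbf g$ for its largest singular value. Hölder's inequality gives

$$\prod_t\|\mathbf C_t\|^{1/p}\ge\prod_t(\mathbf f^{\mathsf T}\mathbf C_t\mathbf g)^{1/p}\ge\sum_{a,b}f_ag_b\prod_t(\mathbf C_t)_{ab}^{1/p}\ge\|\mathbf C_*\|.\tag{A.5}$$

The norm of $\mathbf C_t$ is $\sigma_1(\mathbf A_t)\cdots\sigma_r(\mathbf A_t)$. So the decreasing sequence $\ell_k=p^{-1}\sum_t\log\sigma_k(\mathbf A_t)$ satisfies

$$\sum_{k\le r}\ell_k\ge\sum_{k\le r}\log\sigma_k(\mathbf A_*),\qquad 1\le r\le d.$$

Weak majorization implies $\sum_k\psi(\ell_k)\ge\sum_k\psi(\log\sigma_k(\mathbf A_*))$. Jensen's inequality in $t$ now gives (3.1).

If $\|\mathbf\Phi\|\le1$, then

$$\|\mathbf\Phi_{I+t}^{-1}\|^2\ge\|\mathbf\Phi_{I+t}^{-1}\mathbf\Phi\|^2=1+\|\mathbf A_t\|^2,\qquad \|\mathbf\Phi_{I+t}^{-1}\|_{\rm F}^2\ge m+\|\mathbf A_t\|_{\rm F}^2.\tag{A.6}$$

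Both are equalities for $\mathbf F$. The first part of (3.2) follows from (A.5) with $r=1$. The second follows from (3.1) with $\psi(x)=e^{2x}$.

Suppose that equality holds in the first part of (3.2). Then (A.6) gives $\|\mathbf A_t\|\le\|\mathbf A_*\|$ for all $t$. Every step of (A.5) with $r=1$ is therefore an equality, and $\mathbf f^{\mathsf T}\mathbf A_t\mathbf g=\|\mathbf A_*\|$ for all $t$. Equality in Hölder's inequality makes the matrices $\mathbf A_t$ proportional, and hence equal. Equality in (A.4) then gives $\mathbf A_0=\mathbf A_*$. □

### E. Proof of Theorem 3.2

By Cramer's rule, the entry of $\mathbf\Phi_S^{-1}\boldsymbol\phi_j$ indexed by $i\in S$ has magnitude

$$|\Delta_{(S\setminus\{i\})\cup\{j\}}/\Delta_S|.$$

For $\mathbf F$, equation (2.2) shows that this ratio equals

$$\prod_{l\in S\setminus\{i\}}\varrho_{ij}(l),\qquad \varrho_{ij}(l)=\left|\frac{\sin(\pi(j-l)/p)}{\sin(\pi(i-l)/p)}\right|.\tag{A.7}$$

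Fix $i\ne j$. The function $\varrho_{ij}$ decreases from infinity to zero along each of the two routes from $i$ to $j$ around the circle. Its $m-1$ largest values over $l\ne i,j$ are therefore attained on a set that forms an arc together with $i$. So the maximum of (A.7) over $S,i,j$ is attained on an arc. By translation invariance, this maximum is $\Gamma(m,p)$.

Now let $\mathbf\Phi$ be any Chebyshev matrix. We may assume that it is positive. Take $i,j$ attaining (1.3), and apply Theorem 2.4 to $(I\setminus\{i\})\cup\{j\}$. At least one factor in the product in (2.8) is at least $\Gamma(m,p)$. This proves (3.3), and the first bound in (3.4) follows from

$$\|\mathbf\Phi_S^{-1}\boldsymbol\phi_j\|_\infty\le\|\boldsymbol\phi_j\|/\sigma_{\min}(\mathbf\Phi_S).$$

The reciprocal of a ratio (A.7) is another such ratio, so $\Gamma(m,p)\ge1$. All $mp$ entries of $\mathbf F_S^{-1}\mathbf F$ are thus at most $\Gamma(m,p)$ in magnitude. Since $\mathbf F$ has orthonormal rows,

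$$\|\tilde{\mathbf F}_S^{-1}\|^2=\frac mp\,\|\mathbf F_S^{-1}\mathbf F\|^2\le m^2\,\Gamma(m,p)^2 .$$

This is the second bound in (3.4). □

### F. Proof of Lemma 3.3

The product of $\varrho_{ij}(l)$ over all $l\ne i,j$ equals $1$. Hence the ratio (A.7) is unchanged when $S$ is replaced by its complement and $i,j$ are exchanged. This gives $\Gamma(m,p)=\Gamma(p-m,p)$. The bound $\Gamma\ge1$ was shown above.

For the lower bounds, use the indices

$$i=\lfloor(m-1)/2\rfloor,\qquad j=i+\lfloor p/2\rfloor.\tag{A.8}$$

Assertion (1) is trivial for $m=1$. If $m\ge2$ and $p\ge4m$, each numerator in (1.3) is at least $\cos(\pi(m+1)/(2p))\ge\cos(3\pi/16)>\pi/4$. Each denominator is at most $\pi m/(2p)$. This proves (1).

For fixed $m$, the product of the denominators is asymptotic to $(\pi/p)^{m-1}i!\,(m-1-i)!$, which is smallest for the central index. The product of the numerators is at most $1$, and it tends to $1$ for the choice (A.8). This proves (2).

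For (3), consider the list $\sin(\pi k/p)$, $1\le k<p$. Every product in (1.3) is at most the product of the $m-1$ largest members of this list divided by the product of the $m-1$ smallest. By Riemann summation, the logarithm of this bound, divided by $p$, tends to

$$2\int_0^{\rho/2}\big(\log\cos\pi\tau-\log\sin\pi\tau\big)\,d\tau.$$

The singularity at zero causes no difficulty, since it is monotone and integrable. The choice (A.8) is admissible for large $p$ and gives the same limit. □

### G. Proof of Theorem 3.4

Rescaling the columns changes neither $\alpha_K$ nor the Chebyshev property, so assume that they have unit norm. Theorem 3.2 gives a vector $\mathbf x$, supported on a $2K$-set, with $\mathbf{\Phi x}=\boldsymbol\phi_j$ and $\|\mathbf x\|\ge\Gamma(2K,p)$. All $2K$ of its entries are nonzero by Cramer's rule. Lemma A.1 yields the first bound.

For disjointly supported nonzero $K$-sparse vectors $\mathbf u,\mathbf v$, we have $\|\mathbf u-c\mathbf v\|\ge\|\mathbf u\|$ for all $c$, and $\|\tilde{\mathbf F}\mathbf u\|\le\sqrt K\|\mathbf u\|$. By (3.4),

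$$\sin\angle(\tilde{\mathbf F}\mathbf u,\tilde{\mathbf F}\mathbf v)=\min_c\frac{\|\tilde{\mathbf F}(\mathbf u-c\mathbf v)\|}{\|\tilde{\mathbf F}\mathbf u\|}\ge\frac1{2K\,\Gamma(2K,p)\sqrt K}.\tag{A.9}$$

□

### H. Proof of Lemma 4.1

We use the following consequence of the four functions theorem [19]. If a nonnegative weight $w$ on a finite distributive lattice satisfies $w(x)w(y)\le w(x\wedge y)w(x\vee y)$, then any two subsets $X,Y$ satisfy

$$w(X)\,w(Y)\le w(X\wedge Y)\,w(X\vee Y).\tag{A.10}$$

Here $X\wedge Y$ and $X\vee Y$ consist of all pairwise meets and joins.

Write $\mathbf A=\mathbf A(\mathbf z)$. For a Young diagram $\lambda$ in the grid, let

$$\lambda^-=\{(a,b):(a+1,b+1)\in\lambda\}.$$

The paths from $(a,1)$ to $(1,b)$ are exactly the rims $\lambda\setminus\lambda^-$ of the diagrams with $a$ rows and $b$ columns. Families of $s$ disjoint paths correspond to sequences of nonempty diagrams with $\lambda_k\subset\lambda_{k+1}^-$ for $k<s$.

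The operation $\lambda\mapsto\lambda^-$ commutes with unions and intersections. These sequences therefore form a distributive lattice under termwise union and intersection. The logarithm of the weight of a family is

$$\sum_k\Big(\sum_{(a,b)\in\lambda_k}z_{ab}-\sum_{(a,b)\in\lambda_k^-}z_{ab}\Big),$$

so the hypothesis of (A.10) holds with equality. Intersection takes the minimum of the endpoints, and union takes their maximum. Apply (A.10) to the families with endpoints $(R,C)$ and those with endpoints $(R',C')$. □

### I. Proof of Lemma 4.2

We follow the monotone optimization argument of Topkis [20]. By (4.1) with $C=C'$, the row sets maximizing $\det\mathbf A_{R,C}$ are closed under $\vee$. Let $R(C)$ be the largest of them.

Suppose that $C\le C'$, and write $R=R(C)$ and $R'=R(C')$. In (4.1) we have $\det\mathbf A_{R\wedge R',C}\le\det\mathbf A_{R,C}$. It follows that $R\vee R'$ is a maximizer for $C'$. Hence $R(C)\le R(C')$.

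Divide the first $smN$ columns into $sm$ consecutive blocks of size $N$. Go through the blocks in order, listing for each block its first $s$ columns and then its last $s$ columns. This produces an increasing chain of column sets.

The sum of the elements of $R(C)$ varies within a range of length $s(m-s)$. So $R(C)$ changes at most $s(m-s)<sm$ times along the chain. In some block $W$, it therefore has the same value at the first and last $s$-sets. Every $s$-subset of $W$ lies between these two, and monotonicity gives (4.2). □

### J. Proof of Theorem 4.3

Assume that $\mathbf\Phi$ is positive and has unit columns. Choose an $m$-set $B$ maximizing $\Delta_B$. The other columns occupy $m$ cyclic gaps, one of which contains at least $(p-m)/m\ge smN$ columns. Apply a power of $\mathbf\Sigma$ so that this gap comes after all of $B$.

Keep only $B$ and this gap, and attach $\mathbf A$ to the resulting positive matrix by (2.4). Then $\mathbf A$ is totally positive. Its entries are at most $1$, by (2.5) and the choice of $B$.

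Take $R$ and $W$ from Lemma 4.2. The $s\times N$ matrix $\mathbf A_{R,W}$ is positive. By Theorem 3.2, there are an $s$-set $C\subset W$ and an index $j\in W\setminus C$ such that

$$\mathbf x=\mathbf A_{R,C}^{-1}\mathbf A_{R,j}\qquad\text{satisfies}\qquad\|\mathbf x\|\ge\Gamma(s,N).$$

All $s$ entries of $\mathbf x$ are nonzero. By (4.2) and Cramer's rule, each row of $\mathbf A_C$ is a combination of the rows of $\mathbf A_{R,C}$ with coefficients of magnitude at most $1$. Hence $\|\mathbf A_C\mathbf x\|_\infty\le s$.

Extend $\mathbf x$ by zeros. Then $\mathbf{\Phi x}$ is a combination of the $m$ unit columns in $B$ with coefficients of magnitude at most $s$. So $\|\mathbf{\Phi x}\|\le sm$, and Lemma A.1 gives (4.3). If $\mathbf\Phi$ is totally positive, the same argument applies directly to $\mathbf A=\mathbf\Phi$, whose entries are at most $1$.

For (4.4), keep only $s$ consecutive frequencies in (2.1). Up to unimodular column factors, they give the Fourier system with $s$ rows. The second bound in (3.4) holds for complex vectors as well. Thus every $s$-sparse vector $\mathbf x$ satisfies

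$$\|\tilde{\mathbf F}\mathbf x\|\ge\sqrt{\frac sm}\,\frac{\|\mathbf x\|}{s\,\Gamma(s,p)}.$$

The argument in (A.9) now gives (4.4). The last assertion of the theorem follows from (3.5). □

### K. Proof of Theorem 6.1

By Theorem 3.2, there is a vector $\mathbf w$ on an $m$-set $S$ with $\|\mathbf{\Phi w}\|=1$ and $|w_i|\ge\Gamma(m,p)$ for some $i$. Choose an $r$-set $T\subset S\setminus\{i\}$, and let $\mathbf x$ be the restriction of $\mathbf w$ to $S\setminus T$. Then

$$\|\mathbf P_T\mathbf{\Phi x}\|=\|\mathbf P_T\mathbf{\Phi w}\|\le1,\qquad\|\mathbf x\|\ge\Gamma(m,p),$$

which proves (6.1).

For the Fourier matrix, $\mathbf P_T\tilde{\mathbf F}\mathbf x=\tilde{\mathbf F}(\mathbf x-\mathbf v)$ for some $\mathbf v$ supported on $T$. The vector $\mathbf x-\mathbf v$ is $m$-sparse and has norm at least $\|\mathbf x\|$. The claim follows from (3.4). □

### L. Proof of Theorem 6.2

If $\boldsymbol\varphi$ is identifying, its values at any $2K$ distinct positions are independent. Otherwise a linear relation could be split into two signals with the same observation. The determinant of these values is continuous and nonzero on the connected set of increasing $2K$-tuples. Every grid therefore gives a Chebyshev matrix.

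By (3.4), there is a $2K$-sparse vector $\mathbf x$ with

$$\|\mathbf{\Phi x}\|\le2\varepsilon,\qquad\|\mathbf x\|\ge2\varepsilon\,\Gamma(2K,p).$$

Write $\mathbf x=\mathbf u-\mathbf v$ with $\mathbf u$ and $\mathbf v$ both $K$-sparse. The observation $\mathbf\Phi(\mathbf u+\mathbf v)/2$ is admissible for both signals. Any decoder has error at least $\|\mathbf x\|/2$ on one of them, which gives the lower bound.

For the upper bound, take $\tau_j=j/p$ and

$$\boldsymbol\varphi(\tau)=K^{-1/2}\big(\cos((2k-1)\pi\tau),\ \sin((2k-1)\pi\tau)\big)_{k=1}^K,\qquad0\le\tau<1.$$

This map is identifying by Vandermonde's formula. Its sensing matrix is $\tilde{\mathbf F}$, up to an orthogonal change of rows. Let $\hat{\mathbf x}$ be any $K$-sparse vector whose image is within $\varepsilon$ of $\mathbf y$. Then $\|\tilde{\mathbf F}(\hat{\mathbf x}-\mathbf x)\|\le2\varepsilon$, and (3.4) gives $\|\hat{\mathbf x}-\mathbf x\|\le4K\,\Gamma(2K,p)\,\varepsilon$. □
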